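# Inertial Newton Algorithms Avoiding Non-Strict Saddle Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomly initialized gradient methods avoid strict saddle points, but a saddle as simple as that of $\theta^3$ attracts them with positive probability. We show that the inertial Newton algorithm INNA overcomes this obstacle when its viscous damping is removed and only its Hessian-driven damping is kept. With fixed hyper-parameters and no noise, it still converges, and it almost surely avoids every isolated saddle whose Hessian has a one-dimensional kernel. It also avoids a class of "monotone" saddles with kernels of any dimension. The order of degeneracy is arbitrary, even infinite, and we bound the tail of the escape time. Two converse results delimit the phenomenon: it disappears for every positive viscous damping, and a saddle with a two-dimensional kernel can attract an open set.

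## 1 Introduction

Consider the unconstrained minimization of a smooth non-convex loss function,
$$\min_{\theta\in\mathbb R^P}\mathcal J(\theta).$$
Many algorithms for this problem are discretizations of the dynamical inertial Newton-like system (DIN) [1],
$$\ddot\theta+\alpha\dot\theta+\beta\nabla^2\mathcal J(\theta)\dot\theta+\nabla\mathcal J(\theta)=0,\tag{1}$$
where $\alpha\ge0$ is the viscous damping and $\beta>0$ the Hessian-driven damping. One of them is INNA [9], which uses one gradient per iteration. Castera [8] proved that for $\alpha>0$ it almost surely avoids *strict* saddles, the critical points where the Hessian has a negative eigenvalue.

Such a result gives convergence to local minimizers only when all saddles are strict. This property fails at the fold where a local minimizer appears in a family of functions, and it can fail for almost all data in models built from powers of the parameters (Section 3.4). Gradient descent then stops at a saddle with positive probability. We therefore ask: *can a gradient algorithm with fixed hyper-parameters and no noise avoid saddles that have no negative curvature?*

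We show that INNA with $\alpha=0$ does so for a large class of saddles. The guiding idea is that attracting a set of positive volume requires contracting volumes in phase space. The flow of (1) contracts them at rate $\alpha P+\beta\,\mathrm{trace}\,\nabla^2\mathcal J$. When $\alpha=0$, only curved directions contribute. We prove that a trajectory which lingers near one of our saddles meets too little curvature in the flat directions for this to be likely.

The contributions are as follows.

- For $\alpha=0$, INNA almost surely avoids all isolated saddles of corank one and all monotone saddles of any corank $m$. The initializations that stay near such a saddle for $n$ iterations have measure at most $n^{-m+o(1)}$, however flat the saddle is.
- For $\alpha=0$ and a small fixed step-size, INNA converges on coercive $C^4$ functions with isolated critical points. This yields almost sure convergence to local minimizers without the strict saddle property. On a family of least-squares problems, INNA finds the global minimizer with probability one, and gradient descent with probability at most $2^{-P}$.
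- For every $\alpha>0$, inflection points of corank one attract open sets. For $\alpha=0$, a polynomial saddle of corank two does.

**Related work.** The case $\alpha=0$ of (1) goes back to Attouch and Redont [5]. Avoidance of strict saddles is known for gradient descent [16, 21], for momentum methods [20, 15, 11] and for varying step-sizes [19]. For Hessian-driven damping, the closest works are [8] and its extensions [17, 3]. They concern strict saddles only, and the algorithms analyzed in [8, 17] have a positive viscous damping.

For non-strict saddles, Anandkumar and Ge [2] use third derivatives to reach third-order stationary points. Deciding local minimality is NP-hard in general [18]. Cabot, Engler and Gadat [6] observed that a vanishing viscous damping can prevent trajectories from stopping on a flat set of minimizers.

Our proofs adapt several classical tools: center manifolds and asymptotic phases [7, 14], the Lagrange–Jacobi convexity argument of mechanics, Glaeser's inequality [12], and modified energies for numerical integrators [13].

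**Organization.** Section 2 fixes the setting. Section 3 contains the results for $\alpha=0$, and Section 4 the converse results. Three technical proofs are given in the appendices.

## 2 Preliminary Discussions and Definitions

Throughout, $\mathcal J$ is $C^3$. The letters $C,c$ denote positive constants that may change from line to line.

**The algorithm.** With step-size $\gamma>0$, INNA iterates the map
$$G(\theta,v)=\big(\theta+\gamma v-\gamma\beta\nabla\mathcal J(\theta),\ (1-\gamma\alpha)v-\gamma(1-\alpha\beta)\nabla\mathcal J(\theta)\big).\tag{2}$$
This is the algorithm of [9, 8] after the linear change of variable $\psi=(1-\alpha\beta)\theta-\beta v$. The choice $\gamma=\beta$ gives the heavy ball method. The choice $\alpha=0$, $\beta=2\gamma$ gives Nesterov's method with momentum coefficient one.

As in [8], "almost every initialization" refers to the Lebesgue measure on $\mathbb R^{2P}$. The fixed points of $G$ are the pairs $(\theta^\star,0)$ with $\nabla\mathcal J(\theta^\star)=0$. If $(\theta_k)$ converges, then $(\theta_k,v_k)$ converges to such a pair.

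**Assumption 1.** We have $\|\nabla^2\mathcal J\|\le L$ on an open set $\mathsf U\subset\mathbb R^P$. Moreover $\gamma(\alpha+\beta L)<1$ and $\gamma\le\beta$, with $\gamma<\beta$ if $\alpha=0$.

Put $\kappa=\gamma(\beta-\gamma)$. As in [8], $DG(\theta,v)$ splits into one block for each eigenvalue $\lambda$ of $\nabla^2\mathcal J(\theta)$:
$$M(\lambda)=\begin{pmatrix}1-\gamma\beta\lambda&\gamma\\-\gamma(1-\alpha\beta)\lambda&1-\gamma\alpha\end{pmatrix},\qquad\det M(\lambda)=1-\gamma\alpha-\kappa\lambda .$$
Under Assumption 1 this determinant is positive for $|\lambda|\le L$, so $G$ is a local diffeomorphism on $\mathsf U\times\mathbb R^P$.

The characteristic polynomial $\chi$ of $M(\lambda)$ satisfies $\chi(1)=\gamma^2\lambda$. If $\lambda<0$, it therefore has a root larger than one. If $0<\lambda\le L$, then $\chi(\pm1)>0$ and $0<\det M(\lambda)<1$, so both roots lie in the open unit disk.

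**Degenerate critical points.** Call a critical point $\theta^\star$ *degenerate* if $\nabla^2\mathcal J(\theta^\star)$ is positive semidefinite with kernel $K\neq\{0\}$. Its *corank* is $m=\dim K$. It is a *non-strict saddle* if it is not a local minimizer.

Translate so that $\theta^\star=0$, and let $\Pi$ be the orthogonal projection onto $K$. Near $0$, $\mathcal J$ is strongly convex along $K^\perp$. For small $x\in K$, let $w(x)\in K^\perp$ be the local minimizer of $\mathcal J(x+\cdot)$. It is $C^2$ by the implicit function theorem. The *reduced function* is $f(x)=\mathcal J(x+w(x))$, and
$$\nabla f(x)=\nabla\mathcal J(x+w(x)).\tag{3}$$
Thus $f$ is $C^3$, with $\nabla f(0)=0$ and $\nabla^2f(0)=0$. The origin is a local minimizer, or an isolated critical point, of $\mathcal J$ exactly when it is one of $f$.

**Definition 1.** A degenerate critical point is *monotone* if there is a convex function $\Phi\colon K\to\mathbb R$, positively homogeneous of degree one and $C^1$ away from $0$, such that
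$$\langle\nabla\Phi(x),\nabla f(x)\rangle\le-\|\nabla f(x)\|\qquad\text{for all small }x\ne0 .\tag{4}$$

The main examples are the following.

- *Every isolated non-strict saddle of corank one is monotone.* Indeed, $f'$ has a constant sign on each side of $0$. Take $\Phi(x)=-x$ if $f$ increases, $\Phi(x)=x$ if $f$ decreases, and $\Phi(x)=|x|$ if $f$ has a maximum.
- In any corank, (4) holds with a linear $\Phi$ when $f$ is non-increasing along all directions of a non-empty open cone. This covers $f=\sum_ic_ix_i^{d_i}$ with odd $d_i\ge3$. It also covers every smooth $f$ whose leading Taylor form $f_d$ satisfies $\partial_uf_d<0$ on $K\setminus\{0\}$ for some direction $u$.
- If the leading Taylor form of $f$ is negative definite, a multiple of $\|x\|$ works.

We shall need two estimates. Let $\lambda_1(\theta)\le\dots\le\lambda_P(\theta)$ be the eigenvalues of $\nabla^2\mathcal J(\theta)$.

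**Lemma 2.1.** *Near a degenerate critical point $0$ of corank $m$,*
$$\|\Pi\nabla\mathcal J(\theta)-\nabla f(\Pi\theta)\|\le C\|\theta\|\,\|\nabla\mathcal J(\theta)\|,\tag{5}$$
$$\lambda_m(\theta)\le\|\nabla^2f(\Pi\theta)\|+C\|\nabla\mathcal J(\theta)\|.\tag{6}$$

*Proof.* Let $\bar\theta=\Pi\theta+w(\Pi\theta)$. Strong convexity along $K^\perp$ gives $\|\theta-\bar\theta\|\le C\|\nabla\mathcal J(\theta)\|$. On the segment $[\bar\theta,\theta]$ we have $\|\Pi\nabla^2\mathcal J\|\le C\|\theta\|$, which gives (5).

Differentiating (3) yields $\nabla^2\mathcal J(\bar\theta)(I+Dw)=\nabla^2f(\Pi\theta)$ on $K$. Since $\|(I+Dw)h\|\ge\|h\|$, the min-max principle gives $\lambda_m(\bar\theta)\le\|\nabla^2f(\Pi\theta)\|$. As $\lambda_m$ is locally Lipschitz, (6) follows. ∎

## 3 Asymptotic Behavior of INNA Without Viscous Damping

### 3.1 INNA Is Likely to Avoid Non-Strict Saddle Points

The central result bounds the time spent near a monotone critical point.

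**Theorem 3.1.** *Let $\alpha=0$, let Assumption 1 hold, and let $\theta^\star\in\mathsf U$ be a monotone critical point of corank $m$. There are a neighborhood $\Omega$ of $(\theta^\star,0)$ and a constant $C$ such that, for all $n\ge2$,*
$$\mathrm{vol}\{z:\ G^k(z)\in\Omega\text{ for }0\le k\le n\}\le n^{-m}e^{C\sqrt{\log n}} .$$

The exponent $m$ cannot be improved. For $\mathcal J(\theta)=\|(I-\Pi)\theta\|^2/2$, the motion along $K$ is uniform, and this volume is of order $n^{-m}$.

**Theorem 3.2.** *Let $\alpha=0$ and let Assumption 1 hold. The initializations for which $(\theta_k)$ stays in $\mathsf U$ and converges to a strict saddle or a monotone critical point in $\mathsf U$ form a set of measure zero.*

*Proof.* For each such critical point, $(\theta^\star,0)$ has an open neighborhood such that the points whose orbit never leaves it form a null set. For monotone points this is Theorem 3.1. At a strict saddle, $DG$ has an eigenvalue larger than one. By the center-stable manifold theorem [22, Theorem III.7], the points in question then lie in a $C^1$ submanifold of positive codimension.

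We conclude as in [21, 8]. By Lindelöf's lemma, countably many of these neighborhoods cover all the fixed points considered. An orbit converging to one of them enters one of countably many null sets. Preimages of null sets under a local diffeomorphism are null. ∎

The step-size bound under which [8] proves convergence tends to zero with $\alpha$. The next theorem, proved in Appendix B, shows that Hessian-driven damping alone is enough.

**Theorem 3.3.** *Let $\mathcal J$ be $C^4$ and coercive, let $\alpha=0$ and $\beta>0$, and let $\mathsf B\subset\mathbb R^{2P}$ be bounded. There is $\gamma_0>0$ such that, for all $\gamma<\gamma_0$, the orbits starting in $\mathsf B$ stay in a compact set independent of $\gamma$ and satisfy*
$$\sum_k\big(\|\nabla\mathcal J(\theta_k)\|^2+\|v_k\|^4\big)<\infty .$$
*The values $\mathcal J(\theta_k)$ converge. If the critical points are isolated, $(\theta_k)$ converges to one of them.*

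**Corollary 3.4.** *Let $\mathcal J$ be $C^4$ and coercive, with isolated critical points. Assume that each non-strict saddle has corank one or, more generally, is monotone. Let $\alpha=0$, $\beta>0$, and let $\mathsf B$ be bounded. For every sufficiently small $\gamma$ and almost every initialization in $\mathsf B$, INNA converges to a local minimizer of $\mathcal J$.*

*Proof.* By Theorem 3.3, the iterates converge and lie, together with their limits, in an open ball $\mathsf U$ independent of $\gamma$. Assumption 1 holds on $\mathsf U$ for small $\gamma$, so Theorem 3.2 applies. ∎

In a generic smooth family of functions with at most two parameters, all critical points are isolated and have corank at most one [4]. For coercive families of this kind, Corollary 3.4 applies at *every* parameter value, including the bifurcation values.

### 3.2 The Center Manifold Theorem

**Theorem 3.5** ([7, Section 2.8]). *Let $G$ be a $C^2$ map fixing $0$. Suppose that every eigenvalue of $DG(0)$ equals $1$ or has modulus less than $1$, and let $E^c$ be the generalized eigenspace for $1$. There is a $C^2$ manifold $\mathsf W$, tangent to $E^c$ at $0$, such that $G(z)\in\mathsf W$ for all $z\in\mathsf W$ near $0$.*

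The following form of the asymptotic phase transfers volume estimates from $\mathsf W$ to the whole space. Appendix A contains a proof.

**Lemma 3.6.** *In this setting, there are a neighborhood $\Omega_0$ of $0$, a number $\rho<1$ and a $C^1$ submersion $\pi\colon\Omega_0\to\mathsf W$ with $\pi(0)=0$ such that, for $z\in\Omega_0$,*
$$\|G^k(z)-G^k(\pi(z))\|\le C\rho^k\|z\|$$
*as long as one of the two orbits has not left $\Omega_0$.*

Now let $\alpha=0$, let Assumption 1 hold, and let $0\in\mathsf U$ be a degenerate critical point. Theorem 3.5 applies with $E^c=K\times K$. As coordinates on $\mathsf W$ we use
$$(x,y)=\Lambda(\theta,v):=\big(\Pi(\theta-\beta v),\ \gamma\Pi v\big).$$
By (2), the restriction of $G$ to $\mathsf W$ becomes
$$\Gamma(x,y)=(x+y,\ y+F),\qquad F=-\gamma^2\,\Pi\nabla\mathcal J(\theta).\tag{7}$$

**Lemma 3.7.** *For $z=(\theta,v)\in\mathsf W$ near $0$, with $\delta=\|y\|+\|F\|$,*
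$$\|\nabla\mathcal J(\theta)\|\le C(\|F\|+\|y\|^2),\qquad\det D\Gamma(x,y)=\prod_{i=1}^m\big(1-\kappa\lambda_i(\theta)\big)+O(\delta).$$

*Proof.* Since $\Lambda$ is a chart of $\mathsf W$, (7) gives $\|G(z)-z\|\le C\delta$.

Let $K_\theta$ be the spectral subspace of $\nabla^2\mathcal J(\theta)$ for its $m$ smallest eigenvalues. It tends to $K$ as $\theta\to0$. Both $E_\theta=K_\theta\times K_\theta$ and $E_\theta^\perp$ are invariant under $DG(z)$. Denote the restrictions by $A^c$ and $A^s$.

The tangent space $T_z\mathsf W$ is the graph of a small linear map $S\colon E_\theta\to E_\theta^\perp$. Its image under $DG(z)$ is the graph of $A^sS(A^c)^{-1}$. This image is $T_{G(z)}\mathsf W$, which is $O(\delta)$-close to $T_z\mathsf W$ because $\mathsf W$ is $C^2$. Hence
$$S-A^sS(A^c)^{-1}=O(\delta).$$
At $\theta=0$ the spectra of $A^s$ and $A^c$ are disjoint, so the left side is an invertible linear function of $S$. By continuity its inverse is uniformly bounded near $0$. Therefore $S=O(\delta)$.

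It follows that
$$D\Gamma=\Lambda\,DG(z)\,(\Lambda|_{T_z\mathsf W})^{-1}=\Lambda A^c(\Lambda|_{E_\theta})^{-1}+O(\delta).$$
Since $\det A^c=\prod_{i\le m}\det M(\lambda_i(\theta))$, this proves the second claim.

The chord $G(z)-z$ is within $O(\delta^2)$ of $T_z\mathsf W$, hence within $O(\delta^2)$ of $E_\theta$. Its second component is $-\gamma\nabla\mathcal J(\theta)$, so $\nabla\mathcal J(\theta)$ is within $O(\delta^2)$ of $K_\theta$. On $K_\theta$ we have $\|h\|\le2\|\Pi h\|$. Thus $\|\nabla\mathcal J(\theta)\|\le C(\|F\|+\delta^2)$, which proves the first claim. ∎

### 3.3 Proof of Theorem 3.1

Take $\theta^\star=0$ and work on $\mathsf W$, in a ball of small radius $r$. The constants below depend neither on $r$ nor on $n$. Put
$$\xi=\Pi\theta=x+\tfrac\beta\gamma y,\qquad a=\|F\|+\|y\|^2 .$$
By (5) and Lemma 3.7,
$$\|F+\gamma^2\nabla f(\xi)\|\le Cra,\qquad\|\nabla\mathcal J(\theta)\|+\|\nabla f(\xi)\|\le Ca.\tag{8}$$
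The map $\nabla\Phi$ is homogeneous of degree zero and continuous on the unit sphere. So there is $\eta\in(0,1)$ such that
$$\|\nabla\Phi(\xi+h)-\nabla\Phi(\xi)\|\le\tfrac12\qquad\text{if }\xi\ne0\text{ and }\|h\|\le\eta\|\xi\|.\tag{9}$$

**Step 1: a function that is convex along orbits.** Three consecutive positions are $x$, $x+y$ and $x'+F$, where $x'=x+2y$. Write $\Delta^2$ for the corresponding second difference. Convexity gives $\Phi(x)+\Phi(x')\ge2\Phi(x+y)$. Hence, for any subgradient $p$ of $\Phi$ at $x'$,
$$\Delta^2\Phi\ge\Phi(x'+F)-\Phi(x')\ge\langle p,F\rangle .$$

If $\xi\neq0$ and $\|x'-\xi\|\le\eta\|\xi\|$, then (4) and (9) give $-\langle p,\nabla f(\xi)\rangle\ge\|\nabla f(\xi)\|/2$. Otherwise $\|\xi\|\le C\|y\|$, because $x'-\xi=(2-\beta/\gamma)y$. In that case $\|\nabla f(\xi)\|\le C\|\xi\|^2\le C\|y\|^2$.

Subgradients of $\Phi$ are bounded. So in both cases (8) gives, for small $r$ and some $C_1\ge1$,
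$$\Delta^2\Phi\ge\tfrac13\|F\|-C_1\|y\|^2 .$$
Moreover,
$$\Delta^2\|x\|^2=2\|y\|^2+2\langle x',F\rangle+\|F\|^2\ge2\|y\|^2-Cr\|F\| .$$
For small $r$, the function $\Psi(x)=\Phi(x)+C_1\|x\|^2$ therefore satisfies
$$\Delta^2\Psi\ge a/4.\tag{10}$$

**Step 2: orbits that stay are slow.** Let $z_0,\dots,z_{2n}$ be an orbit on $\mathsf W$ that stays in the ball. We have the identity
$$\Psi(x_0)-2\Psi(x_n)+\Psi(x_{2n})=\sum_{k=0}^{2n-2}\min(k+1,\,2n-1-k)\,\Delta^2\Psi(x_k).$$
Its left side is bounded, so (10) gives
$$\sum_{k<n}(k+1)a_k\le C.\tag{11}$$
By (7), $ny_n=x_n-x_0+\sum_{k<n}(k+1)F_k$. Hence
$$\|y_n\|\le C/n.\tag{12}$$

**Step 3: the slope controls the curvature.** We claim that near $0$,
$$\|\nabla^2f(\xi)\|\le C\|\nabla f(\xi)\|^{1/2}.\tag{13}$$
This is clear at $\xi=0$. For $\xi\ne0$ and $\|h\|\le\eta\|\xi\|$, inequalities (4) and (9) give
$$\tfrac12\|\nabla f(\xi\pm h)\|\le-\langle\nabla\Phi(\xi),\nabla f(\xi\pm h)\rangle .$$
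Add the two inequalities and use $\nabla f(\xi\pm h)=\nabla f(\xi)\pm\nabla^2f(\xi)h+O(\|h\|^2)$. The Hessian terms cancel on the right, and we obtain
$$\|\nabla^2f(\xi)h\|\le\tfrac12\big(\|\nabla f(\xi+h)\|+\|\nabla f(\xi-h)\|\big)+C\|h\|^2\le C\big(\|\nabla f(\xi)\|+\|h\|^2\big).$$
If $\nabla f(\xi)=0$, let $h\to0$. Otherwise take $\|h\|=c\|\nabla f(\xi)\|^{1/2}$, which is allowed for a small constant $c$ because $\|\nabla f(\xi)\|\le C\|\xi\|^2$. This proves (13).

**Step 4: volumes contract too slowly.** By (6), (8) and (13), $\lambda_m(\theta)\le C\sqrt a$. Also $\delta\le C\sqrt a$. Lemma 3.7 then gives $\det D\Gamma\ge e^{-C\sqrt a}$ for small $r$. Along the orbit of Step 2, the Cauchy–Schwarz inequality and (11) yield, for $n\ge2$,
$$\sum_{k<n}\sqrt{a_k}\le\Big(\sum_{k<n}(k+1)a_k\Big)^{1/2}\Big(\sum_{k<n}\frac1{k+1}\Big)^{1/2}\le C\sqrt{\log n}.$$
Thus $\det D\Gamma^n(x_0,y_0)\ge e^{-C\sqrt{\log n}}$.

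Let $\mathsf S_n\subset K\times K$ be the set of coordinates of all such starting points. Since $\Gamma$ is injective near $0$, $\Gamma^n$ is injective on $\mathsf S_n$. By (12), its image lies in $\{\|x\|\le C,\ \|y\|\le C/n\}$. The change of variables formula gives
$$\mathrm{vol}_{2m}(\mathsf S_n)\le Cn^{-m}e^{C\sqrt{\log n}} .$$

**Step 5: back to the whole space.** Let $\Omega\subset\Omega_0$ be a ball around $0$ of radius much smaller than $r$. If the orbit of $z$ stays in $\Omega$ for $2n$ iterations, Lemma 3.6 shows that $\Lambda\pi(z)\in\mathsf S_n$. A $C^1$ submersion is locally a linear projection in suitable $C^1$ coordinates. So, for $\Omega$ small, these points $z$ have volume at most $C\,\mathrm{vol}_{2m}(\mathsf S_n)$. Replacing $n$ by $\lfloor n/2\rfloor$ and enlarging $C$ proves the theorem. ∎

### 3.4 Illustration on Reparametrized Least Squares

Let $D$ be a matrix with $P$ linearly independent columns, let $d\ge3$ be odd, and set
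$$\mathcal J(\theta)=\ell(\theta_1^d,\dots,\theta_P^d),\qquad\ell(X)=\tfrac12\|DX-b\|^2 .$$
Gradient flow preserves signs in such models. Chou, Maly and Mayrink Verdun [10] exploit this to solve non-negative least squares.

**Corollary 3.8.** *For $b$ outside a finite union of hyperplanes, the following hold.*

1. *With hyper-parameters as in Corollary 3.4, INNA converges to the global minimizer from almost every initialization in $\mathsf B$.*
2. *Let $\theta_0$ have a bounded distribution giving mass $2^{-P}$ to each open orthant. Gradient descent with a sufficiently small step-size converges to the global minimizer with probability at most $2^{-P}$.*

*Proof.* The function $\mathcal J$ is coercive. Let $\theta^\star$ be critical, let $X^\star$ be its coordinatewise $d$-th power, and let $I=\{i:\theta_i^\star=0\}$. Then $X^\star$ is the unique minimizer of $\ell$ on $\{X_I=0\}$. So there are at most $2^P$ critical points, and $I=\emptyset$ gives the global minimizer.

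Suppose $I\ne\emptyset$. The Hessian at $\theta^\star$ is positive semidefinite with kernel $\mathbb R^I$. For $i\in I$, the number $c_i=\partial_i\ell(X^\star)$ is a linear form in $b$. This form is non-zero, since the $i$-th column of $D$ is not in the span of the columns outside $I$. We exclude the kernels of all these forms.

By (3), $\partial_if(x)=d\,x_i^{d-1}(c_i+o(1))$. Hence (4) holds with $\Phi(x)=-\sum_{i\in I}\mathrm{sign}(c_i)x_i$, and $\theta^\star$ is a monotone non-strict saddle. Corollary 3.4 proves the first claim.

For small step-sizes, gradient descent stays in a fixed ball centered at $0$. Let $L$ bound the Hessian there. Since $\partial_i\mathcal J$ vanishes on $\{\theta_i=0\}$, we have $|\partial_i\mathcal J(\theta)|\le L|\theta_i|$. A step-size below $1/L$ thus preserves the sign of every coordinate. The global minimizer lies in an open orthant, which proves the second claim. ∎

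## 4 Further Analysis: The Roles of the Damping and of the Corank

The choice $\alpha=0$ is necessary. The next result covers in particular the heavy ball method.

**Theorem 4.1.** *Let $\alpha>0$ and let Assumption 1 hold. Let $\theta^\star\in\mathsf U$ be an isolated non-strict saddle of corank one at which the reduced function has no local maximum. Then $(\theta_k)$ converges to $\theta^\star$ for a non-empty open set of initializations.*

*Proof.* Take $\theta^\star=0$ and orient $K$ so that $f'(x)>0$ for small $x>0$. The eigenvalues of $M(0)$ are $1$ and $1-\gamma\alpha\in(0,1)$. So the manifold $\mathsf W$ of Theorem 3.5 is a curve tangent to $K\times\{0\}$.

By (2), one iteration changes $\theta+v/\alpha$ by $-(\gamma/\alpha)\nabla\mathcal J(\theta)$. Use $x=\Pi(\theta+v/\alpha)$ as a coordinate on $\mathsf W$. There,
$$\|\nabla\mathcal J(\theta)\|\le C\|G(z)-z\|\le C|\Pi\nabla\mathcal J(\theta)| .$$
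With (5), the dynamics on $\mathsf W$ becomes
$$x\mapsto x-\tfrac\gamma\alpha(1+o(1))f'(\Pi\theta),\qquad\Pi\theta=(1+o(1))x .$$
Since $0<f'(x)=o(x)$, each small $x>0$ is mapped into $(0,x)$. An open arc of $\mathsf W$ ending at $0$ is therefore attracted to $0$. By Lemma 3.6, so is its preimage under $\pi$, which is open and non-empty. ∎

The hypothesis on non-strict saddles in Corollary 3.4 cannot be dropped either.

**Theorem 4.2.** *Consider the coercive polynomial*
$$\mathcal J(s,w)=\frac{s^{16}}{16}+\frac{s^2w^2}2+\frac{w^3}3+\frac{w^4}4 .$$
*Its only critical points are the global minimizer $(0,-1)$ and the origin, a non-strict saddle of corank two. For $\alpha=0$, every $\beta>0$ and every sufficiently small $\gamma$, INNA converges to the origin from a non-empty open set of initializations.*

The proof is in Appendix C. The coordinate $s$ oscillates with a slowly decaying amplitude. This creates a curvature $s^2$ in the direction $w$, and the Hessian-driven damping drives $w$ to zero before the cubic term can act.

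## 5 Conclusion

Without viscous damping, INNA almost surely avoids all isolated saddles of corank one and all monotone saddles, whatever their order of degeneracy. No positive viscous damping has this property, and it does not extend to all saddles of corank two.

Removing the damping has a cost. A critical point with a constant reduced function is monotone, so the iterates almost surely do not stop on a flat valley of minimizers, although the values converge. The threshold $\gamma_0$ is also not explicit. It remains open to classify the saddles of higher corank that can attract the algorithm.

# Appendices

## A Proof of Lemma 3.6

After a local $C^2$ change of coordinates, $\mathsf W=\{s=0\}$ and
$$G(u,s)=\big(A^cu+p(u,s),\ A^ss+q(u,s)\big),\qquad q(u,0)=0,$$
where $p$, $q$ and their first derivatives vanish at $0$. Choose $\rho<1$ larger than the spectral radius of $A^s$, and $\mu>1$ with $\rho\mu^3<1$. Choose norms with $\|A^s\|<\rho$ and $\|(A^c)^{\pm1}\|<\mu$, and use the maximum norm on the product.

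Multiply $p$ and $q$ by a cutoff supported in a small ball. Their first derivatives become uniformly small, and their second derivatives are bounded. We may thus assume globally that $\|DG\|\le\mu$, that $\|A^s+\partial_sq\|\le\rho$, and that $\Gamma=G|_{\{s=0\}}$ is a diffeomorphism with $\|D\Gamma^{-1}\|\le\mu$. The chain rule gives $\|D^2\Gamma^{-k}\|\le C\mu^{2k}$.

Write $(u_k,s_k)=G^k(u,s)$ for $(u,s)$ in the unit ball. Then $\|s_k\|\le\rho^k\|s\|$. Since $\partial_uq=O(\|s\|)$,
$$\|Ds_{k+1}\|\le\rho\|Ds_k\|+C(\rho\mu)^k,\qquad\text{so}\qquad\|Ds_k\|\le C(\rho\mu)^k .$$
The difference $e_k=\Gamma^{-1}(u_{k+1})-u_k$ is a fixed function of $(u_k,s_k)$. This function vanishes on $\{s=0\}$ and has bounded first and second derivatives. Hence $\|e_k\|\le C\rho^k\|s\|$ and $\|De_k\|\le C(\rho\mu)^k$.

Set $\pi_k=\Gamma^{-k}(u_k)$. Then
$$\pi_{k+1}-\pi_k=\Gamma^{-k}(u_k+e_k)-\Gamma^{-k}(u_k)$$
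has $C^1$ norm at most $C(\rho\mu^3)^k$. So $\pi_k$ converges in $C^1$ to a map $\pi$ with $\pi\circ G=\Gamma\circ\pi$. The bound on $\|e_k\|$ holds on the whole space and gives $\|\pi(u,s)-u\|\le C\|s\|$ everywhere.

In particular $\pi(u,0)=u$, so $\pi$ is a submersion near $0$. Also $\|\Gamma^k(\pi(u,s))-u_k\|\le C\|s_k\|$, which is the required estimate for the modified map. If $\Omega_0$ is small and one of the two orbits stays in it, both stay in the region where $G$ was not modified. ∎

## B Proof of Convergence of INNA

We prove Theorem 3.3. Let $E=\mathcal J(\theta)+\|v\|^2/2$, $E_0=\sup_{\mathsf B}E$ and $\mathsf Q=\{E\le E_0+1\}$. The set $\mathsf Q$ is compact. For $\gamma\le1$, $\mathsf Q\cup G(\mathsf Q)$ lies in a fixed ball $\mathsf Q'$. All estimates below are for $z\in\mathsf Q$, with constants independent of $\gamma$.

Write $\Delta\varphi=\varphi(G(z))-\varphi(z)$ and
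$$g=\nabla\mathcal J(\theta),\quad H=\nabla^2\mathcal J(\theta),\quad q=\langle Hv,v\rangle,\quad t=D^3\mathcal J(\theta)[v,v,v],$$
$$\nu=\|g\|+\|v\|^2,\qquad\omega=\nu+\|Hv\| .$$

**A modified energy.** Since $\Delta\theta=\gamma(v-\beta g)$ and $\Delta v=-\gamma g$, Taylor's formula gives
$$\begin{aligned}\Delta E&=-\gamma\beta\|g\|^2+\tfrac{\gamma^2}2q+\tfrac{\gamma^3}6t+O(\gamma^2\omega^2),\\ \Delta\langle g,v\rangle&=\gamma q+\tfrac{\gamma^2}2t+O(\gamma\omega^2),\\ \Delta q&=\gamma t+O(\gamma\omega^2).\end{aligned}$$
Here the remainders are controlled by $\|g\|^2$, $\|g\|\|Hv\|$, $\|g\|\|v\|^2$ and $\|v\|^4$, each of which is at most $\omega^2$. For $\widetilde E=E-\frac\gamma2\langle g,v\rangle+\frac{\gamma^2}{12}q$, the terms in $q$ and $t$ cancel:
$$\Delta\widetilde E=-\gamma\beta\|g\|^2+O(\gamma^2\omega^2).\tag{14}$$

**Absorbing the remainder.** We have $\Delta g=\gamma Hv+O(\gamma\nu)$ and $\Delta(Hv)=O(\gamma\nu)$. By Young's inequality,
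$$\Delta\langle g,Hv\rangle=\gamma\|Hv\|^2+O(\gamma\nu\omega)\ge\gamma\big(\tfrac12\|Hv\|^2-C_1\|v\|^4-C\|g\|\omega\big).$$
Direct expansion also gives
$$\Delta\big(\|v\|^2\langle\theta,v\rangle\big)=\gamma\|v\|^4+O(\gamma\|g\|\omega).$$
Put $R=\langle g,Hv\rangle+(C_1+1)\|v\|^2\langle\theta,v\rangle$. Using $\omega^2\le3(\|g\|^2+\|v\|^4+\|Hv\|^2)$ and Young's inequality again, we obtain
$$\Delta R\ge\gamma\big(\tfrac18\omega^2-C_2\|g\|^2\big).\tag{15}$$

Fix $\varepsilon>0$ with $\varepsilon C_2\le\beta$ and $\varepsilon|R|\le1/4$ on $\mathsf Q'$, and set $\mathcal E=\widetilde E-\varepsilon R$. By (14) and (15), for small $\gamma$,
$$\Delta\mathcal E\le-\tfrac{\varepsilon\gamma}{16}\,\omega^2\ \text{ on }\mathsf Q,\qquad|\mathcal E-E|\le\tfrac12\ \text{ on }\mathsf Q'.\tag{16}$$

**Conclusion.** If $z_0\in\mathsf B$ and $z_0,\dots,z_k\in\mathsf Q$, then $E(z_{k+1})\le\mathcal E(z_0)+\frac12\le E_0+1$. By induction the orbit stays in $\mathsf Q$. Summing (16) gives $\sum_k\omega_k^2<\infty$.

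Hence $\nabla\mathcal J(\theta_k)$, $v_k$ and $\theta_{k+1}-\theta_k$ tend to zero, and $\mathcal J(\theta_k)$ has the same limit as $\mathcal E(z_k)$. A bounded sequence with vanishing increments has a connected set of accumulation points. Here this set consists of critical points, so it is a singleton when they are isolated. ∎

## C Proof of Theorem 4.2

We have $\nabla\mathcal J=(s^{15}+sw^2,\ (s^2+w+w^2)w)$, which gives the two critical points. The origin is not a minimizer, since $\mathcal J(0,w)<0$ for small $w<0$.

Let $\mathsf B$ be the unit ball and fix $\gamma<\min(\gamma_0,\beta)$, so that $\kappa>0$. Write $v=(u,p)$ and $\zeta=(w,p)$. Then
$$\zeta_{k+1}=M(h_k)\zeta_k,\qquad h_k=s_k^2+w_k+w_k^2 .$$
Define the *amplitude* of a state as $A=(s^{16}+8u^2)^{1/16}$. Call the state *good* if $A>0$ and $\|\zeta\|<\exp(-A^{-9/2})$. Good states form an open set.

**Claim.** *Start from a good state of sufficiently small amplitude $A$, and let $T=\lceil A^{-7}\rceil$. The first $T$ iterates have norm $O(A)$, and the $T$-th is good, with amplitude in $[A/2,2A]$.*

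*Proof.* Consider the iterations $k\le T$ for as long as $\|\zeta_k\|\le A^8$. The variables $(S,U)=(s/A,u/A^8)$ follow the Euler scheme with step $\gamma A^7$ for
$$\dot S=U,\qquad\dot U=-S^{15},$$
up to an $O(A^2)$ perturbation of the vector field. They start on the compact invariant curve $S^{16}+8U^2=1$, and the time horizon is $\gamma+o(1)$. By the discrete Gronwall lemma, they remain uniformly $o(1)$-close to the exact solution as $A\to0$. In particular $|s_k|\le2A$ and $|s_{k+1}-s_k|\le CA^8$.

Put $\hat h_k=s_k^2+A^6$ and
$$Q_k(\zeta)=p^2-\beta\hat h_kwp+\hat h_kw^2=\gamma^{-1}\det\big(M(\hat h_k)\zeta,\ \zeta\big).$$
The determinant expression shows that $Q_k(M(\hat h_k)\zeta)=(1-\kappa\hat h_k)Q_k(\zeta)$. For small $A$, $Q_k$ is comparable to $p^2+\hat h_kw^2$, so
$$cA^6\|\zeta\|^2\le Q_k(\zeta)\le C\|\zeta\|^2 .$$

Since $|h_k-\hat h_k|\le CA^6$, replacing $M(\hat h_k)$ by $M(h_k)$ changes the image of $\zeta$ by at most $CA^3Q_k(\zeta)^{1/2}$. Since $|\hat h_{k+1}-\hat h_k|\le CA^9$, we also have $Q_{k+1}\le(1+CA^3)Q_k$. Therefore
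$$Q_{k+1}(\zeta_{k+1})\le e^{-\kappa s_k^2+CA^3}Q_k(\zeta_k),$$
and
$$\|\zeta_k\|\le CA^{-3}\exp\Big(-A^{-9/2}+CA^{-4}-\frac\kappa2\sum_{j<k}s_j^2\Big).\tag{17}$$
For small $A$ the right side is less than $A^8$. By induction, all these estimates hold up to time $T$. The final amplitude is thus $(1+o(1))A$.

No solution on the invariant curve has $S\equiv0$ on $[0,\gamma]$. By compactness, $\int_0^\gamma S^2$ has a positive lower bound over these solutions. It follows that $\sum_{j<T}s_j^2\ge cA^{-5}$. Then (17) gives, for small $A$,
$$\|\zeta_T\|\le\exp(-cA^{-5})<\exp\big(-(A/2)^{-9/2}\big).$$
So the final state is good. ∎

On good states, $\|\theta\|=O(A)$, $\|v\|=O(A^8)$, $\|g\|=O(A^{15})$ and $\|Hv\|=O(A^{22})$. The Lyapunov function of Appendix B therefore satisfies $\mathcal E=(1+o(1))A^{16}/16$ there. Choose $A_*$ small, so that the claim holds for $A\le A_*$ and so that $A^{16}/32\le\mathcal E\le A^{16}/8$ on good states with $A\le2A_*$.

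Start from any good state of amplitude $A_0<A_*/2$ and apply the claim repeatedly. Since $\mathcal E$ is non-increasing, the amplitude at the end of each block is at most $4^{1/16}A_0<A_*$. The claim thus applies forever, and the orbit stays within $O(A_*)$ of the origin. By Theorem 3.3 it converges to a critical point, which for small $A_*$ must be the origin. ∎
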